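# On Exactly Unbiased Refinement of Laplace Responses under Convex, Ordering and Range Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who receives $n$ query answers with independent Laplace noise of scale $\sigma$ often knows constraints that the true answers satisfy. For linear equalities, least squares gives a refinement that is both consistent and unbiased. For inequalities the two demands conflict, and we determine the worst-case size of the conflict. For every closed convex constraint set we construct a refinement that is exactly unbiased on the whole set and always lies within $\ell_\infty$ distance $\sigma(\ln n+O(\ln\ln n))$ of it. With distance $O(\sigma\ln n)$, it can also keep any linear equalities exactly and nearly match the covariance of least squares. For a partial order of width $w$, order violations can be kept below $\sigma(\ln w+\ln(1+\ln w)+50)$, whatever the value of $n$. For nonnegative tables with a fixed number of known marginals, whose entries each sum at least $\ln n$ cells, no refined cell need fall below $-O(\sigma)$. The leading terms $\sigma\ln n$ and $\sigma\ln w$ are optimal in the worst case, even if Laplace noise is replaced by any independent perturbation with the same pure privacy guarantee per answer.

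**Keywords:** differential privacy, refinement, unbiased estimation, ordering constraint, range constraint, background knowledge.

## 1 Introduction

The Laplace mechanism [2] perturbs each query answer independently, so its responses usually contradict facts that the analyst already knows. Totals do not add up, sorted counts are out of order, and small counts are negative. The standard remedy is to refine the responses by projecting them onto the constraints [3]. Ying, Wu and Wang [1] singled out two properties of a refinement, being *constrained* and being *unbiased*. They showed that least squares has both when the constraints are linear equalities, and left ordering and range constraints for future work. For such constraints projection introduces bias [4], and no nonnegative refinement of even one count is unbiased everywhere [5].

This leaves a basic question: if a refinement must be exactly unbiased, how closely can it be guaranteed to obey the constraints? The noise is unbounded, so it is not evident that any finite guarantee is possible. We call such a guarantee a *tolerance*. For $n$ responses with independent Laplace noise of scale $\sigma$, we prove the following.

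- **Convex constraints.** The worst-case optimal $\ell_\infty$ distance from a closed convex constraint set is $\sigma(\ln n\pm O(\ln\ln n))$. Linear equalities can be kept exactly at the cost of a constant factor (Theorems 1, 2 and 5).
- **Ordering and range constraints.** For partial orders of width $w\ge3$, the worst-case optimal tolerance is $\sigma(\ln w\pm O(\ln\ln w))$. Total orders and range constraints need only $O(\sigma)$ (Theorems 3 and 5).
- **Nonnegative tables.** With a fixed number of known marginals, whose entries each sum at least $\ln n$ cells, tolerance $O(\sigma)$ suffices and the marginals are kept exactly (Theorem 4).

Each refinement is computed from responses that have already been published, with no change to the mechanism. The main tool is a signed averaging operator. In expectation it conditions the unobserved noise on a good event, while pointwise it barely moves the estimate.

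## 2 The Laplace Mechanism Revisited

**Definition 1.** *($\epsilon$-differential privacy [2]) A mechanism is $\epsilon$-differentially private if passing from a database to a neighboring one multiplies the probability of any set of outputs by at most $e^\epsilon$.*

Let $\mu\in\mathbb R^n$ be the vector of true answers, with $\ell_1$ sensitivity $\Delta$. The Laplace mechanism releases $X=\mu+Z$, where the $Z_j$ are independent with density $e^{-|z|/\sigma}/(2\sigma)$. It is $\epsilon$-differentially private for $\sigma=\Delta/\epsilon$ [2].

Suppose that the analyst knows $B^T\mu=c$. Let $V=\ker B^T$, let $P$ be the orthogonal projector onto $V$, and let $Q=I-P$. The *least squares refinement* $\widehat X_{\rm LS}$ is the Euclidean projection of $X$ onto $\{x:B^Tx=c\}$. It equals $\mu+PZ$ and has covariance $2\sigma^2P$. Each of its coordinates has minimum variance among linear unbiased refinements [1, Theorem 3].

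## 3 Refinement with Tolerance

In this section we define tolerance and illustrate it on a single count.

### 3.1 Definition

The analyst's background knowledge is a nonempty closed convex set $K\subseteq\mathbb R^n$ that contains $\mu$.

**Definition 2.** *(Unbiased refinement) A refinement $\widehat X$ is a possibly randomized function of $X$, which may depend on $K$ and $\sigma$. It is unbiased if $\mathbf E\widehat X=\mu$ for every $\mu\in K$.*

**Definition 3.** *(Tolerance) A refinement meets a constraint $a^Tx\le b$ with tolerance $r$ if $a^T\widehat X\le b+r$ for every response.*

Tolerance can also be read as a margin. Tighten each inequality by $r$, and take an unbiased refinement with tolerance $r$ for the tightened system. It satisfies the original inequalities exactly, and it is unbiased whenever the true answers have slack at least $r$ in each of them.

When neighboring databases share the same $K$, a refinement is post-processing and remains $\epsilon$-differentially private. We make no claim about what $K$ itself reveals.

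### 3.2 An Illustrating Example

*Example 1.* Let $n=1$ and $K=[0,\infty)$. The projection $\max(X,0)$ is biased upward. Consider instead
$$\phi(x)=\begin{cases}x,&x\ge0,\\-\sigma,&x<0.\end{cases}\tag{1}$$
If $\mu\ge0$, then given $X<0$ the variable $-X$ is exponential with mean $\sigma$. Hence $\phi(X)=\mathbf E[X\mid\max(X,0)]$. So $\phi(X)$ is unbiased and has tolerance $\sigma$. By Jensen's inequality its second and fourth central moments are at most $2\sigma^2$ and $24\sigma^4$. □

The example relies on a known threshold for a single answer. Ordering constraints provide no such threshold, and applying $\phi$ cell by cell destroys linear equalities.

## 4 Background Knowledge and Tolerance Analysis

We first develop the averaging operator, then apply it to each type of background knowledge, and finally prove lower bounds. By rescaling, we take $\sigma=1$ in Section 4.1 and in all proofs. The letter $C$ denotes absolute constants.

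### 4.1 Conditioning the Noise after Its Release

Let $\ell(z)=e^{-|z|}/2$, and let $\delta_a$ be the point mass at $a$. For integers $L\ge0$ and $m\ge1$ put
$$\tau_L=\frac{\delta_L+\delta_{-L}}{2\cosh L},\qquad \kappa_m=\tau_{m-1}-\tau_m .$$
Then $\sum_{m\ge1}\kappa_m=\delta_0$, and direct calculation gives
$$(\tau_L*\ell)(z)=\frac{\cosh z}{1+e^{2\max(L,|z|)}}.$$
Thus the functions $\ell_m=\kappa_m*\ell$ are nonnegative and even, $\ell_m$ vanishes outside $[-m,m]$, and $\sum_m\ell_m=\ell$.

We may therefore attach to each $Z_j$ an unobserved *level* $N_j\in\{1,2,\dots\}$, so that the pairs $(Z_j,N_j)$ are independent with joint density $\ell_m(z)$. We have $|Z_j|\le N_j$. Given $N$, the vectors $Z$ and $-Z$ have the same law.

A *level event* is an event $E$ determined by $N$. We associate with it a signed measure on $\mathbb Z^n$ and a cost:
$$\kappa_E=\sum_{m\in E}\kappa_{m_1}\otimes\cdots\otimes\kappa_{m_n},\qquad \operatorname{cost}(E)=\|\kappa_E\|_*,\qquad \|\kappa\|_*=\sum_z(1+\|z\|_1)|\kappa(z)| .$$
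The norm $\|\cdot\|_*$ is submultiplicative under convolutions and tensor products. The total variation of $\kappa_m$ is at most $2(e+1)e^{-m}<7.5e^{-m}$, so
$$\sum_{m\ge1}e^{m/2}\|\kappa_m\|_*\le7.5\sum_{m\ge1}(1+m)e^{-m/2}<41.\tag{2}$$
In particular, the series defining $\kappa_E$ converges absolutely. The function $\kappa_E*\ell^{\otimes n}$ is the density of $Z$ restricted to $E$. Hence $\kappa_E$ has total mass $\Pr(E)$, and $\Pr(E)\le\operatorname{cost}(E)$.

**Lemma 1.** *Let $A$ be a level event with $\operatorname{cost}(A^c)\le\eta\le1/2$. Let $R:\mathbb R^n\to\mathbb R^d$ be measurable, of at most linear growth, and satisfy $\|R(y+z)-R(y)\|_2\le\Lambda\|z\|_1$ for all $y\in\mathbb R^n$ and $z\in\mathbb Z^n$. Define*
$$R^A(y)=\frac1{\Pr(A)}\sum_z\kappa_A(z)R(y+z).$$
*Then for all $\mu$ and $y$,*
$$\mathbf E\,R^A(\mu+Z)=\mathbf E[R(\mu+Z)\mid A],\qquad \|R^A(y)-R(y)\|_2\le2\Lambda\eta .$$
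*If $R$ takes values in an affine subspace, so does $R^A$.*

*Proof.* The identity follows from Fubini's theorem, because $\kappa_A*\ell^{\otimes n}/\Pr(A)$ is the conditional density of $Z$ given $A$. The weights $\kappa_A(z)/\Pr(A)$ sum to one, which gives the last claim. Since $\kappa_A=\delta_0-\kappa_{A^c}$,
$$R^A(y)-R(y)=-\frac1{\Pr(A)}\sum_z\kappa_{A^c}(z)\big(R(y+z)-R(y)\big).$$
This has norm at most $\Lambda\eta/(1-\eta)$. □

**Lemma 2.** *The cost of level events has the following properties.*

*(a) It is subadditive over disjoint unions.*

*(b) If $E_1,\dots,E_q$ depend on disjoint sets of coordinates, then $1+\operatorname{cost}(\bigcup_iE_i)\le\prod_i(1+\operatorname{cost}(E_i))$.*

*(c) $\operatorname{cost}(N_j>L)\le2(1+L)e^{-L}$ for integers $L\ge0$.*

*(d) If $E$ depends only on the coordinates in $J$ and implies $\sum_{j\in J}N_j\ge h$, then $\operatorname{cost}(E)\le41^{|J|}e^{-h/2}$.*

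*Proof.* Part (a) is the triangle inequality. A coordinate on which an event does not depend contributes the factor $\sum_m\kappa_m=\delta_0$. So in (b), the measure of the union is $\delta_0$ minus the convolution of the measures $\delta_0-\kappa_{E_i}$, and expanding gives the bound. In (c), the measure is $\tau_L$ in coordinate $j$. For (d), bound the indicator of $E$ by $e^{-h/2}\prod_{j\in J}e^{m_j/2}$ and use (2). □

### 4.2 A General Result

For $\lambda>0$ define the compact convex set
$$T_\lambda=\Big\{z\in\mathbb R^n:\ \sum_j(|z_j|-L)_+\le30ne^{-L}+\lambda\ \text{ for }L=0,1,\dots,\lceil\ln 30n\rceil\Big\}.$$
The next lemma is proved in the Appendix.

**Lemma 3.** $\operatorname{cost}(N\notin T_\lambda)\le30(\ln n+6)^2e^{-\lambda/2}$.

**Theorem 1.** *Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex. Let $0<\alpha\le1$ and $\lambda=2\ln\big(600(\ln n+6)^2/\alpha\big)$. There is an unbiased refinement of the Laplace responses with the following properties.*

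*(i) For every response there is a point $\nu\in K$ such that every set $S$ of $k\ge1$ coordinates satisfies*
$$\sum_{j\in S}|\widehat X_j-\nu_j|\le\sigma\Big(k\ln\frac nk+6k+\lambda\Big).$$
*In particular, $\|\widehat X-\nu\|_\infty\le\sigma(\ln n+6+\lambda)$.*

*(ii) $\mathbf E\|\widehat X-X\|_2^2\le\alpha\sigma^2$ for every $\mu\in K$.*

*Proof.* Let $A=\{N\in T_\lambda\}$. By Lemma 3, $\operatorname{cost}(A^c)\le\eta:=\alpha/20$. Let $R$ be the Euclidean projection onto the closed convex set $K+T_\lambda$, and put $\widehat X=R^A(X)$. Lemma 1 applies with $\Lambda=1$.

On $A$ we have $Z\in T_\lambda$, so $R(\mu+Z)=\mu+Z$ for $\mu\in K$. Since $\mathbf E[Z\mid A]=0$, the refinement is unbiased.

For (i), write $R(X)=\nu+z$ with $\nu\in K$ and $z\in T_\lambda$. Taking $L=\lceil\ln(30n/k)\rceil$ gives
$$\sum_{j\in S}|z_j|\le kL+30ne^{-L}+\lambda\le k\ln\frac nk+5.5k+\lambda .$$
Also $\|\widehat X-R(X)\|_2\le2\eta\le0.1$, which proves (i).

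For (ii), observe that each $z\in T_{\lambda+t}$ is within $\ell_1$ distance $t$ of $T_\lambda$. This is clear if $\|z\|_1\le t$. Otherwise, clip the entries to $[-h,h]$, where $\sum_j(|z_j|-h)_+=t$. The sums defining $T_\lambda$ then drop by $t$ when $L\le h$, and become zero when $L>h$.

Lemma 3 with $\lambda+t$ now gives $\Pr[\operatorname{dist}(Z,T_\lambda)>t]\le\eta e^{-t/2}$. Therefore
$$\mathbf E\|R(X)-X\|_2^2\le\mathbf E\operatorname{dist}(Z,T_\lambda)^2\le8\eta,$$
and $\mathbf E\|\widehat X-X\|_2^2\le8\eta^2+16\eta\le\alpha$. □

Theorem 1 allows a tolerance on all constraints, including equalities. We next keep the equalities exact. Least squares alone does not suffice, because $PZ$ can have large entries even when all entries of $Z$ are small.

**Theorem 2.** *Let $K$ be a nonempty closed convex subset of $\{x:B^Tx=c\}$, and let $0<\alpha\le1$. There is an unbiased refinement of the Laplace responses that always satisfies $B^T\widehat X=c$ and always lies within $\ell_\infty$ distance $C\sigma\ln(2n/\alpha)$ of $K$. For every $\mu\in K$,*
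$$\mathbf E\|\widehat X-\widehat X_{\rm LS}\|_2^2\le\alpha\sigma^2,\qquad\text{and hence}\qquad\operatorname{Cov}(\widehat X)\preceq(\sqrt2+\sqrt\alpha)^2\sigma^2P .$$

*Proof.* Translate so that $c=0$, and let $L\ge1$ be an integer to be chosen. For $z\in V^\perp$, let $\Xi(z)$ be the minimizer of
$$F(\xi)=\frac{\|\xi\|_2^2}{nL^2}+\operatorname{dist}\big(\xi,[-2L,2L]^n\big)^2\quad\text{subject to }Q\xi=z,$$
where the distance is Euclidean. The map $\Xi$ is odd and has three further properties.

1. If $\|z\|_\infty\le2L$, then $\Xi(z)=z$, because $z$ minimizes both terms.
2. If $\|u\|_\infty\le L$, then $F(\Xi(Qu))\le F(u)\le1$, so $\|\Xi(Qu)\|_\infty\le2L+1$.
3. $\Xi$ is $(1+nL^2)$-Lipschitz.

To prove the third, let $d=\Xi(z)-\Xi(z')$ and $g=\nabla F(\Xi(z))-\nabla F(\Xi(z'))$. Optimality gives $g\in V^\perp$. By the strong convexity and smoothness of $F$,
$$\frac{2\|d\|_2^2}{nL^2}\le\langle g,d\rangle=\langle g,z-z'\rangle\le2\Big(1+\frac1{nL^2}\Big)\|d\|_2\|z-z'\|_2 .$$

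Let $R(y)$ be the Euclidean projection of $y-\Xi(Qy)$ onto $V\cap\big(K+[-3L-1,3L+1]^n\big)$. It is Lipschitz with constant $\Lambda=2+nL^2$. Let $A=\{\max_jN_j\le L\}$. By Lemma 2,
$$\operatorname{cost}(A^c)\le\eta:=\big(1+2(1+L)e^{-L}\big)^n-1 .$$
Put $\widehat X=R^A(X)$, which lies in $V$. On $A$, property 2 gives $R(\mu+Z)=\mu+Z-\Xi(QZ)$. The error is an odd function of $Z$, so $\widehat X$ is unbiased.

It remains to compare $\widehat X$ with least squares. Each row $q$ of $Q$ has $\|q\|_2\le1$, so
$$\mathbf Ee^{\pm\langle q,Z\rangle/2}=\prod_j(1-q_j^2/4)^{-1}\le4/3 .$$
Hence $\|Z\|_\infty\le L$ and $\|QZ\|_\infty\le2L$ both hold except with probability $4ne^{-L}$. When they hold, $R(X)=\widehat X_{\rm LS}$. In all cases $\|R(X)-\widehat X_{\rm LS}\|_2\le(\Lambda+1)\|Z\|_2$, since $R(\mu)=\mu$. As $\mathbf E\|Z\|_2^4\le24n^2$, the Cauchy–Schwarz inequality gives
$$\mathbf E\|R(X)-\widehat X_{\rm LS}\|_2^2\le10(\Lambda+1)^2n^{3/2}e^{-L/2}.$$

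For $L=\lceil C\ln(2n/\alpha)\rceil$ with $C$ large enough, this bound and $(2\Lambda\eta)^2$ are both at most $\alpha/4$. In particular $\eta\le1/2$. Lemma 1 now gives the mean square bound, and an $\ell_\infty$ distance from $K$ of at most $3L+2$. The covariance bound follows from the triangle inequality in $L^2$, since both errors lie in $V$. □

### 4.3 Refinement with Ordering and Range Constraints

The *width* of a partial order is the size of its largest antichain. The sorted counts considered in [1, 3] have width one.

**Theorem 3.** *Let $K\ne\varnothing$ be defined by the constraints $x_u\le x_v$ for $u\preceq v$, where $\preceq$ is a partial order of width $w$, together with any lower and upper bounds on individual answers. There is an unbiased refinement of the Laplace responses such that, for every response,*
$$\widehat X_u-\widehat X_v\le\sigma\big(\ln w+\ln(1+\ln w)+50\big)\qquad\text{for all }u\preceq v,$$
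*and every range constraint holds with tolerance $25\sigma$. Moreover, $\operatorname{Var}(\widehat X_v)\le C\sigma^2$ for all $v$ and all $\mu\in K$.*

*Proof.* We build a monotone estimate, and then keep each response close to it.

By Dilworth's theorem [11], the coordinates can be partitioned into $w$ chains. On a chain $\Gamma$, numbered in increasing order, use the max–min formula of isotonic regression [12]:
$$M_i^\Gamma(y)=\max_{a\le i}\,\min_{b\ge i}\,\operatorname{avg}(y_a,\dots,y_b).$$
This is nondecreasing in $i$. Taking $b=i$ for the upper bound and $a=i$ for the lower bound gives, for $\mu\in K$,
$$-\max_{b\ge i}\operatorname{avg}(N_i,\dots,N_b)\le M_i^\Gamma(X)-\mu_i\le\max_{a\le i}\operatorname{avg}(N_a,\dots,N_i).\tag{3}$$

For each chain that has an element $\preceq v$, let $\Gamma(v)$ be its largest such element. Put $l_v=\inf_Kx_v$ and $h_v=\sup_Kx_v$, which may be infinite. Let $M_v(y)$ be $\max_\Gamma M^\Gamma_{\Gamma(v)}(y)$ clipped to $[l_v,h_v]$. Since $l_v$ and $h_v$ are monotone in $v$, so is $M_v(y)$.

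Next consider a list of distinct coordinates and an integer $r\ge9$. Call the list *$r$-bad* if some initial segment has average level greater than $r$. Split this event according to the length $s$ of the first such segment. Lemma 2(c) for $s=1$ and Lemma 2(d) for $s\ge2$ bound its cost by
$$2(1+r)e^{-r}+\sum_{s\ge2}(41e^{-r/2})^s\le\beta(r):=(2r+3364)e^{-r}.$$
Take $r=12+\lceil\ln w+\ln(1+\ln w)\rceil$. Then $\beta(12)$ and $w\beta(r)$ are both at most $3388e^{-12}<0.021$.

Fix $v$, and let $A_v$ be the event that all of the following hold.

- The list running down the chain of $v$, starting at $v$, is not $12$-bad.
- The list running up that chain, starting just above $v$, is not $12$-bad.
- On each other chain where $\Gamma(v)$ exists, the list running down from $\Gamma(v)$ is not $r$-bad.

These lists are disjoint, so Lemma 2(b) gives $\operatorname{cost}(A_v^c)\le e^{0.063}-1<0.07$. On $A_v$ we have $|Z_v|\le12$, and (3) gives $\mu_v-12\le M_v(X)\le\mu_v+r$.

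Let $R_v(y)$ be $y_v$ clipped to the nonempty interval
$$\big[\max\{M_v(y)-r-12,\ l_v-12\},\ M_v(y)+24\big].$$
This function is $1$-Lipschitz for the $\ell_\infty$ norm, and $R_v(X)=X_v$ on $A_v$. By Lemma 1, $\widehat X_v=R_v^{A_v}(X)$ is unbiased and always lies within $1/2$ of $R_v(X)$. For $u\preceq v$, the monotonicity of $M$ gives $\widehat X_u-\widehat X_v\le r+37$. Also $l_v-13\le\widehat X_v\le h_v+25$. These are the stated tolerances.

For the variance, raise both thresholds in $A_v$ by an integer $t\ge0$. On the resulting event, $|R_v(X)-X_v|\le2t$. The event fails with probability at most $2\beta(12+t)+w\beta(r+t)\le0.07(1+t)e^{-t}$. Hence $\mathbf E(R_v(X)-X_v)^2\le C$, and the variance bound follows. □

For a total order, subtract $50\sigma i$ from the $i$-th response, refine, and add it back. The result is always sorted. It is exactly unbiased whenever consecutive true answers increase by at least $50\sigma$, however long the sequence is.

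### 4.4 Refinement of Nonnegative Tables with Known Marginals

Consider a multiway table whose $n$ cells are indexed by a product of attribute domains. A *marginal* is the table of sums obtained by keeping a subset of the attributes. We call the set of cells contributing to one such sum a *block*.

**Theorem 4.** *Let $K\ne\varnothing$ be the set of nonnegative tables with $t\ge1$ prescribed marginals, all of whose blocks contain at least $s$ cells. Suppose that each cell is released with independent Laplace noise, and let $0<\alpha\le1$. There is an unbiased refinement that always has the prescribed marginals and always satisfies*
$$\min_j\widehat X_j\ge-C\,t2^t\sigma\Big(1+\frac{\ln(2tn/\alpha)}{s}\Big).$$
*For every $\mu\in K$, its covariance is at most $(\sqrt2+\sqrt\alpha)^2\sigma^2P$.*

*Proof.* Let $H_i$ replace each cell by the average of its block in the $i$-th marginal. The $H_i$ are commuting orthogonal projectors, so $P=\prod_i(I-H_i)$. Therefore $Q=\sum_i\prod_{l<i}(I-H_l)H_i$, which gives
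$$\|Qz\|_\infty\le2^t\max_i\|H_iz\|_\infty.\tag{4}$$

Apply the map $\phi$ of (1) to each cell, and let $W(y)$ be the least squares refinement of $\phi(y)$. For $\mu\in K$,
$$W(X)=\phi(X)-Q(\phi(X)-\mu)=\mu+P(\phi(X)-\mu).$$
By Example 1, $W(X)$ is unbiased and has covariance at most $2P$.

Put $\gamma=(\alpha/(30n))^2$ and $h=2t\big(4+s^{-1}\ln(tn/\gamma)\big)$. For each of the at most $tn$ blocks $J$, let $E_J=\{\sum_{j\in J}N_j>h|J|\}$. Let $A$ be the event that no $E_J$ occurs.

Each cell lies in at most $t$ blocks. So if $E_J$ occurs for every $J$ in a family $\mathcal F$, the levels on the union of $\mathcal F$ sum to at least $(h/t)\sum_{J\in\mathcal F}|J|$. Lemma 2(d) gives
$$\operatorname{cost}\Big(\bigcap_{J\in\mathcal F}E_J\Big)\le\prod_{J\in\mathcal F}\big(41e^{-h/(2t)}\big)^{|J|}\le\Big(\frac\gamma{tn}\Big)^{|\mathcal F|}.$$
The measure $\kappa_E$ is linear in the indicator of $E$. Inclusion–exclusion therefore yields $\operatorname{cost}(A^c)\le e^\gamma-1\le\eta:=2\gamma$.

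We have $|\phi(X_j)-\mu_j|\le N_j+1$ and $\phi\ge-1$. By (4), on $A$ every entry of $W(X)$ is at least $-r$, where $r=1+2^t(h+1)$.

Let $\Pi$ be the Euclidean projection onto the tables that have the prescribed marginals and entries at least $-r$. Put $R(y)=\Pi(W(y))-W(y)$. This map takes values in $V$, and $R(X)=0$ on $A$. It satisfies Lemma 1 with $\Lambda=2$, because $I-\Pi$ is nonexpansive and $|\phi(x+z)-\phi(x)|\le2|z|$ for integers $z$. Hence
$$\widehat X=W(X)+R^A(X)$$
is unbiased, has the prescribed marginals, and lies within $4\eta<1$ of $\Pi(W(X))$. Its entries are at least $-r-1$, as required.

Finally, $\|R(X)\|_2\le\|\phi(X)-\mu\|_2$, and $R(X)$ vanishes on $A$. The Cauchy–Schwarz inequality gives $\mathbf E\|R(X)\|_2^2\le5n\sqrt\eta$. Thus $\mathbf E\|\widehat X-W(X)\|_2^2\le32\eta^2+10n\sqrt\eta\le\alpha$, which gives the covariance bound. □

If the known totals are those of a single partition of the cells, Theorem 4 can be applied to each part separately, with $t=1$ and $s=n$. For fixed $\alpha$ the tolerance is then $O(\sigma)$, with no condition on the sizes of the parts.

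### 4.5 The Best Possible Tolerance

The lower bounds allow randomized refinements and place no restriction on their variance.

**Theorem 5.** *Suppose that the responses $X_j$ are independent, that the law of $X_j$ depends only on $\mu_j$, and that changing $\mu_j$ by $a$ multiplies its probabilities by at most $e^{|a|/\sigma}$.*

*(a) For $K=\{x:x_1+\dots+x_k\le0\}$, every unbiased refinement needs tolerance at least $k\sigma$.*

*(b) Let $k\ge2$, $w\ge3$ and $kw\le n$. There is a system of constraints, each bounding a sum of $k$ answers from above, for which every unbiased refinement needs tolerance at least*
$$\sigma\big((k-1)(\ln w-\ln\ln w)-2k\big)$$
*on some constraint. With $k=2$, the same bound holds for the ordering constraints $x_u\le x_v$, $u\in U_1$, $v\in U_2$, where $U_1$ and $U_2$ are disjoint sets of size $w$.*

*(c) For these ordering constraints with $w\ge20$, suppose that a refinement has tolerance $r$, and has absolute bias at most $b$ in every coordinate at every $\mu\in K$. Then*
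$$r+174b\ge\tfrac12\sigma\ln(w/2-1).$$

*Proof.* Fix $0<p<1/2$ and put $G=\ln((1-p)/p)$. Suppose that $K$ contains the points $\mu^S=\mu^0+G\mathbf 1_S$ for all subsets $S$ of a set $U$, and that the bias at these points is at most $b$ in every coordinate.

We use the standard reduction to randomized response [10]. For $u\in U$, let $D_0$ and $D_1$ be the laws of $X_u$ at $\mu_u^0$ and $\mu_u^0+G$. By hypothesis,
$$D_i'=\frac{(1-p)D_i-pD_{1-i}}{1-2p}\qquad(i=0,1)$$
are probability measures, and $D_i=(1-p)D_i'+pD_{1-i}'$. So the responses at $\mu^S$ can be generated in two steps. First flip each bit of $\mathbf 1_S$ independently with probability $p$, obtaining $\xi\in\{0,1\}^U$. Then draw $X$ from a law that depends on $\xi$ but not on $S$.

The transition matrix from $S$ to $\xi$ is invertible, and its inverse has absolute row sums $(1-2p)^{-|U|}$. The function $\mu_u^0+G(\xi_u-p)/(1-2p)$ has mean exactly $\mu^S_u$ for every $S$. Applying the inverse matrix to the bias gives, for all $\xi$ and all $u\in U$,
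$$\Big|\,\mathbf E[\widehat X_u\mid\xi]-\mu_u^0-G\,\frac{\xi_u-p}{1-2p}\Big|\le b(1-2p)^{-|U|}.\tag{5}$$

For (a), take $U=\{1,\dots,k\}$, $\mu^0=-G\mathbf 1_U$ and $b=0$. When all bits of $\xi$ equal one, (5) shows that $\sum_{u\in U}\widehat X_u$ has conditional mean $kG/(e^G-1)$. Let $G\to0$.

For (b) and (c), take disjoint sets $U_1,\dots,U_k$ of size $w$, and let
$$K=\{x:\ x_{u_1}+\dots+x_{u_k}\le G\ \text{ for all }u_1\in U_1,\dots,u_k\in U_k\}.$$
Then (5) applies to each $U_i$ separately, with the same base point $\mu^0=0$. At that point, Jensen's inequality gives
$$\mathbf E\max_{u\in U_i}\widehat X_u\ge G\big(1-(1-p)^w-p\big)-b(1-2p)^{-w}.$$
Tolerance $r$ on all constraints means that $\sum_i\max_{u\in U_i}\widehat X_u\le G+r$ always. Summing over $i$ gives
$$r\ge kG\big(1-(1-p)^w-p\big)-G-kb(1-2p)^{-w}.\tag{6}$$
For $k=2$, the substitution $x_v\mapsto G-x_v$ on $U_2$ turns the ordering constraints into this set $K$, and it preserves the hypothesis on the noise. So (6) holds for the ordering constraints too, for every $p$.

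For (b), take $b=0$ and $p=(\ln w)/w\le1/e$. Then $(1-p)^w\le1/w$ and $\ln w-\ln\ln w-\frac12\le G\le\ln w$. Since $\ln w\,(1+\ln w)\le w$, inequality (6) gives the claim.

For (c), take $k=2$ and $p=2/w$. For $w\ge20$ we have $1-(1-p)^w-p\ge3/4$ and $(1-2p)^{-w}\le87$. Substitute these in (6). □

**Corollary 1.** *For unbiased refinements of Laplace responses, the optimal guarantees in the worst case over $K$ are as follows.*

*(i) For closed convex sets in $\mathbb R^n$, the $\ell_\infty$ distance from $K$ is $\sigma(\ln n\pm O(\ln\ln n))$ as $n\to\infty$.*

*(ii) For partial orders of width $w$, the tolerance is $\sigma(\ln w\pm O(\ln\ln w))$ as $w\to\infty$.*

*(iii) For systems of upper bounds on sums of $k$ answers, with $2\le k\le n$, the tolerance is $\Theta(\sigma k\ln(en/k))$.*

*Proof.* The upper bounds are Theorem 1 with $\alpha=1$, and Theorem 3. For the lower bound in (i), use Theorem 5(b) with $k=\lceil\ln n\rceil$ and $w=\lfloor n/k\rfloor$, noting that $\ell_\infty$ distance $r$ implies tolerance $kr$. For (ii), take $k=2$. For (iii), use Theorem 5(b) when $n/k$ exceeds a large constant, and Theorem 5(a) otherwise. □

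## 5 Conclusion and Further Discussion

We have shown that Laplace responses admit an exactly unbiased refinement with bounded constraint violation under any closed convex background knowledge. We have also found the leading term of the worst-case optimal guarantee, both for convex sets and for partial orders.

At the tolerances of Theorems 1 and 2, projecting onto the relaxed constraints already has small bias. Those theorems remove the bias entirely, and Theorem 5(c) shows that allowing a bias of $O(\sigma)$ would not avoid the logarithm. Theorems 3 and 4 also apply where the raw responses are very likely to violate the relaxed constraints, as in long tied sequences and large sparse tables.

The closest earlier work is that of Ying, Wu and Wang [1], whose result on least squares is extended by Theorem 2 to additional convex constraints. Hay et al. [3] introduced constrained inference for hierarchical and sorted counts. Gao, Gong and Yu [7] designed unbiased mechanisms that preserve linear equalities. Zhu, Van Hentenryck and Fioretto [4] traced the bias of projection to nonnegativity and bounded it. McGlinchey and Mason [5] proved that nonnegative post-processing of one Laplace response has worst-case bias bounded away from zero. Abowd et al. [6] proved a logarithmic loss of accuracy for mechanisms that output nonnegative data. Their bound concerns mean squared error and holds for all mechanisms, whereas ours concerns bias and uses the independence of the noise. The privacy risk of the background knowledge itself is a separate issue, studied in [1, 13].

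Several ingredients are known. Undoing Laplace noise with a signed operator is a classical deconvolution idea. Calmon et al. [8] used it to debias functions of private statistics, and Hillebrand et al. [9] gave a multivariate version for discrete Laplace noise, with a uniqueness theorem. The measure $\tau_L$ is the exit measure of killed Brownian motion, and Example 1 is a Rao–Blackwell construction. To our knowledge, the conditioning on joint level events with pointwise control of the estimate, and the resulting tolerance bounds, are new.

The form of the noise matters. For Gaussian responses and a set $K$ with nonempty interior, completeness forces $\mathbf E[\widehat X\mid X]=X$ for every unbiased refinement. No nontrivial linear inequality can then be met with finite tolerance.

Some questions remain open. We have not determined the leading constant when equalities must be kept exactly. We do not know whether tolerance $O(\sigma)$ suffices for nonnegativity together with arbitrary equalities. Our constants are not optimized, and we make no claim about running time, since the sum in Lemma 1 can have exponentially many terms.

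## A Appendix

### A.1 Proof of Lemma 3

Let $E_L$ be the event that $L$ is the largest index whose inequality in the definition of $T_\lambda$ is violated by $N$. These events partition $\{N\notin T_\lambda\}$.

The event $E_L$ is determined by the numbers $i_j=\max(N_j,L)$. We may therefore sum over all levels up to $L$ before taking absolute values. Put $\omega_L=\delta_0-\tau_L$, and $\omega_i=\kappa_i$ for $i>L$. Then $\kappa_{E_L}$ is a sum of products $\omega_{i_1}\otimes\cdots\otimes\omega_{i_n}$ over distinct vectors $i\in\{L,L+1,\dots\}^n$. Each of these vectors satisfies
$$\sum_j(i_j-L)>30x+\lambda,\qquad\text{where }x=ne^{-L}.$$

The measure $\tau_L$ has mass at most $2e^{-L}$. The measure $\kappa_i$ is supported in $[-i,i]$ and has total variation at most $7.5e^{-i}$. Summing geometric series gives
$$\sum_{i\ge L}e^{(i-L)/2}\sum_z|\omega_i(z)|\le1+14e^{-L},\qquad \sum_{i\ge L}e^{(i-L)/2}\sum_z|z|\,|\omega_i(z)|\le30(L+1)e^{-L}.$$

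Bound the indicator of $E_L$ by $e^{-15x-\lambda/2}\prod_je^{(i_j-L)/2}$, and expand $1+\|z\|_1$ into its $n+1$ terms. This yields
$$\operatorname{cost}(E_L)\le e^{-15x-\lambda/2}\big(1+30(L+1)x\big)e^{14x}\le30(L+1)e^{-\lambda/2},$$
where the last step uses $1+x\le e^x$. Both the number of indices $L$ and each factor $L+1$ are at most $\ln n+6$. Lemma 2(a) completes the proof. □
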